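\documentclass[conference]{IEEEtran}

\usepackage{amsfonts,amssymb,amsmath,amsthm,bbm}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\hr}{{\mathcal H}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbN}{{\mathbb N}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbP}{{\mathbb P}}
\newcommand{\eins}{\mathbbm 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rexp}{R_{\mathrm{exp}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
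\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\title{Classical Cost and Error Decay of Quantum State Merging for Compound Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the classical communication rate needed for one-way merging of a finite-dimensional compound quantum source with exponentially small error, when the entanglement resource is a maximally entangled state. Below this rate the error is at least inverse polynomial in the blocklength $l$, however many ebits are spent. For connected sets of states the rate is $\sup S(A)+\sup S(A|B)$, which can exceed the optimal classical cost $\sup I(A;E)$ by any amount. This refutes the exponential error bound stated by Boche and Jan{\ss}en for their rate-optimal protocols. We prove that their rates are nevertheless achievable, with error $O(1/l)$. For convex sets and classical rates strictly between the two values, the optimal error has order exactly $1/l$ and is at least $(1-o(1))/(4l)$. Examples show that the constants in our upper and lower bounds of order $1/l$ cannot be improved in general.
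\end{abstract}

\section{Introduction}
In quantum state merging, a sender $A$ transfers her share of a bipartite source to a receiver $B$ and preserves its correlations with a purifying system $E$. For a known i.i.d.\ source this takes $S(A|B)$ ebits and $I(A;E)=S(A)+S(A|B)$ classical bits per copy \cite{how07}. If the state is only known to lie in a set $\cX$, the entanglement cost is $\sup_\cX S(A|B)$ \cite{bbj13}. Two classical rates appear in \cite{bbj13},
\begin{align}
 I(\cX)&:=\sup_{\rho\in\cX}\big(S(\rho_A)+S(A|B,\rho)\big), \label{def_I}\\
 R(\cX)&:=\sup_{\rho\in\cX}S(\rho_A)+\sup_{\sigma\in\cX}S(A|B,\sigma). \label{def_R}
\end{align}
The first is a lower bound, and the second is the rate of the protocols constructed there. To close the gap, Boche and Jan{\ss}en \cite{bj14a,bj14b} let the sender estimate $S(\rho_A)$ before merging. They state that every classical rate above $I(\cX)$ is then achieved with exponentially small error (Proposition~13 in \cite{bj14b}, and the proof of Theorem~5 in \cite{bj14a}).

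In this work we show that the saving in communication has an unavoidable price in accuracy. Theorem~\ref{th_exp} gives, for every $\cX$, a single-letter formula for the classical rate needed for exponentially small error. As in the papers above, protocols are one-way and consume maximally entangled states. For connected $\cX$ the formula gives $R(\cX)$, so the older protocols of \cite{bbj13} have the optimal classical rate among all protocols whose error decays faster than polynomially.

For convex $\cX$, a classical rate $I(\cX)<R_c<R(\cX)$ and any entanglement rate above the optimal one, Theorem~\ref{th_conv} shows that the least possible error $\eps_l$ obeys
\begin{align}
 \frac{1-o(1)}{4l}\le\eps_l\le\frac{\pi^2V(\cX)+o(1)}{(R_c-I(\cX))^2\,l}, \label{intro_bounds}
\end{align}
where $V(\cX)$ is the largest entropy variance of the sender's marginal. Neither $1/4$ nor $\pi^2$ can be replaced by a better universal constant. The lower bound also holds for two-way protocols if both directions of communication are counted. For convex $\cX$, arbitrary pure resource states on polynomially many qubits still leave an inverse polynomial error (Theorem~\ref{th_sep}).

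The effect is already present for a heralded source of $n$-dimensional maximally entangled states with unknown success probability. One bit per copy is the classical cost for vanishing error, while $\log(n+1)$ bits are needed for error $o(1/l)$. Proposition~13 of \cite{bj14b} is therefore false as stated. Its proof confines the entropy estimate to three adjacent intervals with high probability. This does not make a single outcome almost certain, and so does not make the measurement gentle. The rates in Theorem~5 of \cite{bj14a} are correct: the upper bound in (\ref{intro_bounds}) holds for every $\cX$ and supplies a proof.

Our lower bounds use the principle that entanglement spread costs communication \cite{hw03,hl04}. The closest earlier result is due to Bennett, Devetak, Harrow, Shor and Winter \cite{bdhsw14}. They determined the excess communication for ebit-assisted feedback simulation of a channel on arbitrary inputs, a quantity analogous to $R(\cX)-I(\cX)$. Their obstruction comes from superpositions of different sources, and it does not affect the rate on tensor powers. Here all inputs are tensor powers, and spread shows up in the speed of convergence. Hayashi and Matsumoto \cite{hm02} observed that a sharp estimate of the spectrum damages states on the border of two intervals. They and Bennett, Harrow and Lloyd \cite{bhl06} used blurred measurements for universal compression, and our protocols adopt this idea. Exponentially small error is noted in \cite{hm02} to be difficult to obtain in that way. See also \cite{ar19} for the relation between gentleness of a measurement and its insensitivity to the input. Recent work extends the entanglement cost of universal merging, at vanishing error, to non-i.i.d.\ sources \cite{datta26,bl26}, and obtains error exponents for a known state \cite{bcy26}. We are not aware of an earlier polynomial lower bound on the error of compound merging at achievable rates.

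\section{Notation and conventions}
Hilbert spaces are finite dimensional and logarithms have base two. We write $\cL(\hr)$ for the linear maps and $\cS(\hr)$ for the states on $\hr$, and put $d:=\dim\hr_{AB}$. Pure states are identified with unit vectors, $\sr$ is the Schmidt rank, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. We use $S$ for the von Neumann entropy, $h$ for the binary entropy, and $S(A|B,\rho):=S(\rho)-S(\rho_B)$. In addition to (\ref{def_I}) and (\ref{def_R}), we set for nonempty $\cX\subset\cS(\hr_{AB})$
\begin{align*}
 Q(\cX)&:=\sup_{\rho\in\cX}S(A|B,\rho),\\
 V(\cX)&:=\sup_{\rho\in\cX}\big(\tr(\rho_A\log^2\rho_A)-S(\rho_A)^2\big).
\end{align*}
A sequence is \emph{exponentially small} if it is at most $2^{-cl}$ for some $c>0$ and all large $l$.

The $\zeta$-typical projection $\Pi$ of a state $\alpha$ is the spectral projection of $\alpha^{\otimes l}$ for the eigenvalues between $2^{-l(S(\alpha)+\zeta)}$ and $2^{-l(S(\alpha)-\zeta)}$. Its rank is at most $2^{l(S(\alpha)+\zeta)}$. For fixed $\zeta>0$, the weight $\tr(\alpha^{\otimes l}(\eins-\Pi))$ is exponentially small, uniformly over all states of dimension at most $d$. This follows from Bernstein's inequality, since $\tr\sqrt\alpha\le\sqrt d$ bounds an exponential moment of $-\log\alpha$.

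Let $g=\bigoplus_m g_m$ be a vector in $\bigoplus_m\cG_A\otimes\cG_B$, and let $s_{m,1}\ge s_{m,2}\ge\dots$ be the Schmidt coefficients of $g_m$, so that $\sum_is_{m,i}^2=\|g_m\|^2$. For real $r>0$, the \emph{$r$-head} of $g$ consists of the Schmidt terms with $i\le r$ in all blocks, and the \emph{$r$-tail} consists of the others. We denote their norms by $N_r(g)$ and $T_r(g)$. Then $N_r(g)^2+T_r(g)^2=\|g\|^2$, and
\begin{align}
 N_r(g)=\max_P\|Pg\|, \label{kyfan}
\end{align}
where $P=\bigoplus_mP_m\otimes\eins$ and each $P_m$ is a projection of rank at most $r$ on $\cG_A$. Coefficients in the tail satisfy $s_{m,i}^2\le\|g_m\|^2/r$. A single bipartite vector is treated as the case of one block.

\section{Basic definitions}
We use the model of \cite{bj14a}. An \emph{$(l,k,D)$ one-way merging} consists of maximally entangled states $\phi$ on $\cK_{0,A}\otimes\cK_{0,B}$ and $\phi'$ on $\cK_{1,A}\otimes\cK_{1,B}$ with $k=\sr(\phi)/\sr(\phi')$, and a channel
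\begin{align}
 \cM=\sum_{m=1}^D\cA_m\otimes\cB_m. \label{merging}
\end{align}
Here the completely positive maps
\begin{align*}
 \cA_m&:\cL(\cK_{0,A}\otimes\hr_A^{\otimes l})\to\cL(\cK_{1,A})
\end{align*}
form an instrument, and the maps
\begin{align*}
 \cB_m&:\cL(\cK_{0,B}\otimes\hr_B^{\otimes l})\to\cL(\cK_{1,B}\otimes\hr_{AB}^{\otimes l})
\end{align*}
are channels. The output copy of $\hr_{AB}^{\otimes l}$ belongs to $B$. For a state $\omega$ on $\hr_{AB}^{\otimes l}$ with purification $\Psi$, the merging fidelity is
\begin{align*}
 F_m(\omega,\cM):=\langle\phi'\otimes\Psi|(\cM\otimes\mathrm{id}_E)(\phi\otimes\Psi)|\phi'\otimes\Psi\rangle .
\end{align*}
The \emph{error of $\cM$ on} $\cX$ is $\sup_{\rho\in\cX}(1-F_m(\rho^{\otimes l},\cM))$. By continuity it does not change if $\cX$ is replaced by its closure $\overline\cX$.

We speak of a \emph{separable merging} if the $\cA_m,\cB_m$ are any completely positive maps for which (\ref{merging}) is a channel, and $\phi,\phi'$ are any pure states. This includes all two-way LOCC protocols with at most $D$ possible transcripts.

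\begin{definition}
 For $R_q\in\bbR$ and $R_c\ge0$, let $\eps_l(\cX,R_q,R_c)$ be the infimum of the errors on $\cX$ of all $(l,k,D)$ one-way mergings with $k\le2^{lR_q}$ and $D\le2^{lR_c}$.
\end{definition}

\begin{definition}
 For $\rho,\sigma\in\overline\cX$ write $\rho\sim\sigma$ if $\rho_A$ and $\sigma_A$ lie in the same connected component of $\{\xi_A:\xi\in\overline\cX\}$. We set
 \begin{align*}
  \Rexp(\cX):=\sup_{\rho\sim\sigma}\big(S(\rho_A)+S(A|B,\sigma)\big).
 \end{align*}
\end{definition}
Clearly $I(\cX)\le\Rexp(\cX)\le R(\cX)$. The first inequality is an equality for finite sets, and the second for connected sets.

We need one known coding theorem. It concerns the protocols of \cite{bbj13}, which involve no entropy estimation.

\begin{lemma}[\cite{bbj13}, Theorem 6, in the form of \cite{bj14b}, Proposition 10]\label{lem_known}
 For nonempty $\cY\subset\cS(\hr_{AB})$ and $\delta>0$, there are, for all large $l$, $(l,k_l,D_l)$ one-way mergings with exponentially small error on $\cY$, $k_l\le2^{l(Q(\cY)+\delta)}$ and $D_l\le2^{l(R(\cY)+\delta)}$.
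\end{lemma}

\section{State Merging with Exponentially Small Error}
The following theorem identifies $\Rexp(\cX)$ as the threshold between polynomial and exponential error decay.

\begin{theorem}\label{th_exp}
 Let $\cX\subset\cS(\hr_{AB})$ be nonempty and $R_q>Q(\cX)$.
 \begin{enumerate}
  \item If $R_c>\Rexp(\cX)$, then $\eps_l(\cX,R_q,R_c)$ is exponentially small.
  \item If $0\le R_c<\Rexp(\cX)$, then for all large $l$
  \begin{align*}
   \eps_l(\cX,R_q,R_c)\ge10^{-4}(25\,l)^{-2d^2}.
  \end{align*}
 \end{enumerate}
\end{theorem}

Each part rests on one lemma, and both lemmas will be used again later. The first bounds the error caused by choosing a protocol according to a blurred estimate of a source parameter.

For a Hermitian matrix $Z$ on $\hr_A^{\otimes l}$, let $\bbP_\rho$, $\bbE_\rho$ and $\Var_\rho$ refer to its measurement on $\rho_A^{\otimes l}$. A sequence $(Z_l)$ of such matrices is an \emph{estimator} of $u:\cX\to\bbR$ if $\sup_{\rho\in\cX}\bbP_\rho(|Z_l-u(\rho)|>\eta)$ is exponentially small for every $\eta>0$.

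\begin{lemma}\label{lem_soft}
 Let $R_q>Q(\cX)$ and let $(Z_l)$ be an estimator of $u$. Let $f=(f_j)$ be a finite family of functions $\bbR\to[0,1]$ with $\sum_jf_j^2=1$, such that $f$ is $\Lambda$-Lipschitz in the Euclidean norm. Suppose that for some $\eta>0$ each nonempty set among
 \begin{align*}
  \cX_j:=\{\rho\in\cX:\dist(u(\rho),\supp f_j)\le\eta\}
 \end{align*}
 satisfies $R(\cX_j)<R_c$. Then, for some $c>0$ and all large $l$,
 \begin{align*}
  \eps_l(\cX,R_q,R_c)\le\Lambda^2\sup_{\rho\in\cX}\Var_\rho(Z_l)+2^{-cl}.
 \end{align*}
\end{lemma}

\begin{proof}
 Choose $\delta>0$ with $Q(\cX)+2\delta<R_q$ and $R(\cX_j)+\delta<R_c$ for all nonempty $\cX_j$. Apply Lemma~\ref{lem_known} to these sets. We obtain mergings $\cM_j$ whose input and output Schmidt ranks satisfy $K_j/K_j'\le2^{l(R_q-\delta)}$.

 We first give them common resource states. Let $K\ge2^{lR_q}$ be a common multiple of the $K_j$, and put $K':=\lceil K2^{-lR_q}\rceil$. Run $\cM_j$ on one tensor factor of a maximally entangled state $\phi$ of rank $K$ and keep the other factor. The target state then has rank $n_j=KK_j'/K_j\ge2^{l\delta-1}K'$. Both parties embed $\bbC^{n_j}$ into $\bbC^{\lceil n_j/K'\rceil}\otimes\bbC^{K'}$ in lexicographic order and discard the first factor. This turns the target into a maximally entangled state $\phi'$ of rank $K'$, with fidelity at least $1-K'/n_j$ and without communication. So we may assume that all $\cM_j$ use the same $\phi,\phi'$, that $K/K'\le2^{lR_q}$, and that $\cM_j$ has error at most $\theta$ on $\cX_j$, with $\theta$ exponentially small. If $\cX_j$ is empty, let $\cM_j$ be any merging with these resource states and one message.

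 The sender now applies the instrument with Kraus operators $F_j:=f_j(Z_l)$ and announces $j$, and the parties run $\cM_j$. For large $l$ this one-way merging $\cM$ has at most $2^{lR_c}$ messages.

 Fix $\rho\in\cX$ and a purification $\Psi$ of $\rho^{\otimes l}$. Let $U_j$ be a Stinespring isometry of $\cM_j(\phi\otimes\cdot)$, and let $\Gamma$ be the projection onto $\phi'\otimes\Psi$, tensored with the identity on the environment. Then $F_m(\rho^{\otimes l},\cM)=\sum_j\|\Gamma U_jF_j\Psi\|^2$. If $\rho\in\cX_j$, then $\|(\eins-\Gamma)U_j\Psi\|\le\sqrt\theta$, and hence
 \begin{align*}
  \|\Gamma U_jF_j\Psi\|\ge|\langle\Gamma U_j\Psi,U_jF_j\Psi\rangle|\ge\bbE_\rho f_j(Z_l)-\sqrt\theta.
 \end{align*}
 If $\rho\notin\cX_j$, then $\bbE_\rho f_j(Z_l)\le\bbP_\rho(|Z_l-u(\rho)|>\eta)$. Up to a term which is exponentially small uniformly in $\rho$, the error is therefore at most
 \begin{align*}
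  1-\|\bbE_\rho f(Z_l)\|^2&=\bbE_\rho\|f(Z_l)-\bbE_\rho f(Z_l)\|^2\\
  &\le\bbE_\rho\|f(Z_l)-f(\bbE_\rho Z_l)\|^2 .
 \end{align*}
 The last expression is at most $\Lambda^2\Var_\rho(Z_l)$.
\end{proof}

When $u$ takes values in an interval $[0,L]$, we use \emph{cosine windows of width $w$}. Put $t_j:=jw/2$ for $0\le j\le J$, with $t_J\ge L$. On $[t_j,t_{j+1}]$ let
\begin{align*}
 f_j(t):=\cos\frac{\pi(t-t_j)}{w},\qquad f_{j+1}(t):=\sin\frac{\pi(t-t_j)}{w},
\end{align*}
and let the other functions vanish. Continue $f$ by constants outside $[t_0,t_J]$. Then $\Lambda=\pi/w$, and $u$ varies by at most $w+2\eta$ on each $\cX_j$.

The second lemma concerns the state which a protocol leaves behind. Consider a separable merging, and take Stinespring operators
\begin{align*}
 A_m&:\cK_{0,A}\otimes\hr_A^{\otimes l}\to\cG_A,\\
 B_m&:\cK_{0,B}\otimes\hr_B^{\otimes l}\to\hr_{AB}^{\otimes l}\otimes\cG_B
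\end{align*}
of $\cA_m$ and $\cB_m$. The spaces $\cG_A,\cG_B$ contain the factors $\cK_{1,A},\cK_{1,B}$ and the local environments. The map $U$ with components $A_m\otimes B_m$ is an isometry into $\hr_{AB}^{\otimes l}\otimes\cG$, where $\cG:=\bigoplus_m\cG_A\otimes\cG_B$. After rescaling each pair we may assume $\|A_m\|,\|B_m\|\le1$. For a one-way merging we take the $B_m$ to be isometries.

For a state $\omega$ on $\hr_{AB}^{\otimes l}$ with purification $\Psi$, define the \emph{residual vector}
\begin{align*}
 e(\omega):=(\langle\Psi|\otimes\eins_\cG)\,U(\phi\otimes\Psi)\in\cG .
\end{align*}
Its coordinates have the form $\tr(\omega C)$ with fixed matrices $C$. Thus $e$ is affine and independent of the purification. Moreover $U(\phi\otimes\Psi)=\Psi\otimes e(\omega)+z$, where
\begin{align}
 \|z\|^2=1-\|e(\omega)\|^2\le1-F_m(\omega,\cM). \label{residual}
\end{align}
We abbreviate $e_\rho:=e(\rho^{\otimes l})$. The lemma says that $e_\rho$ must be strongly entangled if $S(\rho_A)$ is large, and weakly entangled if $S(A|B,\rho)$ is large.

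\begin{lemma}\label{lem_window}
 For every $\zeta>0$ there is an exponentially small sequence $\theta_l$, depending only on $\zeta$ and $d$, with the following property. For every separable merging with $D\le2^{lR_c}$, every $\rho\in\cS(\hr_{AB})$ and every $x>0$,
 \begin{align}
  N_r(e_\rho)&\le N_x(\phi)+\theta_l,&r&=x2^{l(S(\rho_A)-R_c-\zeta)}, \label{head}\\
  T_r(e_\rho)&\le T_x(\phi)+\theta_l,&r&=x2^{l(\zeta-S(A|B,\rho))}. \label{tail}
 \end{align}
\end{lemma}

\begin{proof}
 Let $\Psi$ purify $\rho^{\otimes l}$, and let $\Pi_A,\Pi_B,\Pi_{AB}$ be the $\zeta/4$-typical projections of $\rho_A,\rho_B,\rho$. Each changes $\Psi$ by at most $\theta$ in norm, with $\theta$ exponentially small uniformly in $\rho$. Split $\phi=\phi^h+\phi^t$ into its $x$-head and $x$-tail.

 For (\ref{head}), choose $P$ as in (\ref{kyfan}) with $N_r(e_\rho)=\|Pe_\rho\|$. Then $N_r(e_\rho)\le\|PU(\phi\otimes\Psi)\|$. The vector $\xi:=\phi^t\otimes\Pi_A\Psi$ has distance at most $N_x(\phi)+\theta$ from $\phi\otimes\Psi$. Its marginal $\xi_A$ on the sender's systems has operator norm at most $x^{-1}2^{-l(S(\rho_A)-\zeta/4)}$. Therefore
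 \begin{align*}
  \|PU\xi\|^2&\le\sum_m\tr(P_mA_m\xi_AA_m^*)\\
  &\le Drx^{-1}2^{-l(S(\rho_A)-\zeta/4)}\le2^{-3l\zeta/4},
 \end{align*}
 which proves (\ref{head}).

 For (\ref{tail}), let $g$ be the $r$-tail of $e_\rho=\bigoplus_me_m$, and now put $\xi:=\phi^h\otimes\Pi_B\Psi$. Since $\|g\|^2=\langle g,e_\rho\rangle=\langle\Psi\otimes g,U(\phi\otimes\Psi)\rangle$, we have
 \begin{align}
  \|g\|^2\le\|g\|\big(T_x(\phi)+2\theta\big)+|\langle\Pi_{AB}\Psi\otimes g,U\xi\rangle|. \label{quadratic}
 \end{align}
 Consider the cut between the receiver and all other systems. Across it, $\xi$ has Schmidt rank at most $n:=x2^{l(S(\rho_B)+\zeta/4)}$, and so has each $\xi_m:=(A_m\otimes B_m)\xi$. At the output the receiver holds $\hr_{AB}^{\otimes l}$, so the squared Schmidt coefficients of $\Pi_{AB}\Psi\otimes g_m$ are at most $2^{-l(S(\rho)-\zeta/4)}\|e_m\|^2/r$. Consequently
 \begin{align*}
  |\langle\Pi_{AB}\Psi\otimes g_m,\xi_m\rangle|
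  &\le\sqrt{\tfrac nr\,2^{-l(S(\rho)-\zeta/4)}}\,\|e_m\|\,\|\xi_m\|\\
  &=2^{-l\zeta/4}\|e_m\|\,\|\xi_m\|.
 \end{align*}
 By the Cauchy--Schwarz inequality, the last term in (\ref{quadratic}) is at most $2^{-l\zeta/4}$. Hence $\|g\|\le T_x(\phi)+2\theta+2^{-l\zeta/8}$.
\end{proof}

We will apply the lemma to pairs of states with
\begin{align}
 \Delta:=S(\rho_A)+S(A|B,\sigma)-R_c>0. \label{conflict}
\end{align}
With $\zeta=\Delta/4$ and $r=x2^{l(\zeta-S(A|B,\sigma))}$ it gives
\begin{align}
 \begin{split}
 T_r(e_\sigma)&\le T_x(\phi)+\theta_l,\\
 N_r(e_\rho)&\le N_{x2^{-l\Delta/2}}(\phi)+\theta_l.
 \end{split}\label{pair}
\end{align}
If $\phi$ is maximally entangled, the choice $x=\sr(\phi)$ yields
\begin{align}
 T_r(e_\sigma)\le\theta_l,\qquad N_r(e_\rho)\le2^{-l\Delta/4}+\theta_l. \label{pair_max}
\end{align}

\begin{proof}[Proof of Theorem \ref{th_exp}]
 We may assume that $\cX$ is compact. Let $\cX_A$ be the set of its $A$-marginals.

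 1) For $\kappa>0$, call two points of $\cX_A$ $\kappa$-chained if a finite sequence in $\cX_A$ joins them in steps of Hilbert--Schmidt length less than $\kappa$. There are finitely many equivalence classes. They are compact and have mutual distance at least $\kappa$. Let $\cY_1,\dots,\cY_M$ be their preimages in $\cX$.

 For some $\kappa$, all $R(\cY_i)$ are less than $R_c$. Otherwise there would be states $\rho_n,\sigma_n\in\cX$ with $1/n$-chained marginals and $S(\rho_{n,A})+S(A|B,\sigma_n)\ge R_c$. A limit pair $\rho,\sigma$ satisfies the same inequality, and its marginals are $\kappa$-chained for every $\kappa$. In a compact metric space this means that they lie in one connected component, which contradicts $R_c>\Rexp(\cX)$.

 Fix such a $\kappa$ and set $u:=i$ on $\cY_i$. Divide the sender's systems into $(\dim\hr_A)^2$ groups of almost equal size. In each group, measure one element of an orthonormal basis of Hermitian matrices on every copy. The empirical means give an estimate of $\rho_A$. Let $Z_l$ be the observable which reports the index of the nearest class. By Hoeffding's inequality, $\bbP_\rho(Z_l\ne u(\rho))$ and hence $\Var_\rho(Z_l)$ are exponentially small, uniformly on $\cX$. For cosine windows with $w=1/2$ and $\eta=1/8$, every nonempty $\cX_j$ is one of the $\cY_i$. Lemma~\ref{lem_soft} proves the claim.

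 2) Choose $\rho\sim\sigma$ satisfying (\ref{conflict}). Consider a one-way merging with $D\le2^{lR_c}$ and error $\eps$ on $\cX$, where we may assume $\eps\le1/100$. Let $r$ be as in (\ref{pair_max}). For $\alpha\in\cX_A$ define $\nu(\alpha)\ge0$ by
 \begin{align*}
  \nu(\alpha)^2:=\max_P\sum_m\tr\big(P_mA_m(\phi_A\otimes\alpha^{\otimes l})A_m^*\big),
 \end{align*}
 with $P$ as in (\ref{kyfan}). This function is continuous. Let $\xi\in\cX$ and let $\Psi$ purify $\xi^{\otimes l}$. As the $B_m$ are isometries, $\nu(\xi_A)=\max_P\|PU(\phi\otimes\Psi)\|$, so (\ref{kyfan}) and (\ref{residual}) give
 \begin{align}
  |\nu(\xi_A)-N_r(e_\xi)|\le\sqrt\eps. \label{nu}
 \end{align}
 By (\ref{residual}) and (\ref{pair_max}), $N_r(e_\sigma)^2\ge1-\eps-\theta_l^2$, while $N_r(e_\rho)$ is exponentially small. Thus $\nu(\sigma_A)-\nu(\rho_A)\ge1/2$ for large $l$. Since $\rho\sim\sigma$, the set $\nu(\cX_A)$ contains an interval of length $1/2$.

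 We now cover this interval by short ones. Let $\xi,\tilde\xi\in\cX$ satisfy $\|\xi^{1/2}-\tilde\xi^{1/2}\|_2\le l^{-1/2}$. The canonical purifications of their $l$-th tensor powers have overlap
 \begin{align*}
  b:=\langle\Psi,\tilde\Psi\rangle=\big(\tr(\xi^{1/2}\tilde\xi^{1/2})\big)^l\ge\big(1-\tfrac1{2l}\big)^l\ge\tfrac12.
 \end{align*}
 As $U$ is an isometry, the decomposition in (\ref{residual}) gives
 \begin{align*}
  b=b\langle e_\xi,e_{\tilde\xi}\rangle+\langle\Psi\otimes e_\xi,\tilde z\rangle+\langle z,U(\phi\otimes\tilde\Psi)\rangle .
 \end{align*}
 Hence $|1-\langle e_\xi,e_{\tilde\xi}\rangle|\le4\sqrt\eps$ and $\|e_\xi-e_{\tilde\xi}\|^2\le8\sqrt\eps$. Since $N_r$ is $1$-Lipschitz, (\ref{nu}) implies $|\nu(\xi_A)-\nu(\tilde\xi_A)|\le5\eps^{1/4}$.

 The matrices $\xi^{1/2}$ lie in the unit ball of a real Euclidean space of dimension $d^2$. This ball is covered by at most $(1+4\sqrt l)^{d^2}$ balls of diameter $l^{-1/2}$. Comparing lengths, we find $1/2\le5\eps^{1/4}(5\sqrt l)^{d^2}$, which is the claim.
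\end{proof}

\section{State Merging for Convex Compound Sources}
For convex sets we have $\Rexp(\cX)=R(\cX)$, and we can determine the order of the error between $I(\cX)$ and this threshold. The upper bound does not need convexity.

\begin{theorem}\label{th_conv}
 Let $\cX\subset\cS(\hr_{AB})$ be nonempty, $R_q>Q(\cX)$ and $R_c>I(\cX)$. Then
 \begin{align}
  \limsup_{l\to\infty}\,l\,\eps_l(\cX,R_q,R_c)\le\frac{\pi^2V(\cX)}{(R_c-I(\cX))^2}. \label{upper}
 \end{align}
 If $\cX$ is convex and $R_c<R(\cX)$, then also
 \begin{align}
  \liminf_{l\to\infty}\,l\,\eps_l(\cX,R_q,R_c)\ge\frac14. \label{lower}
 \end{align}
\end{theorem}

We obtain (\ref{lower}) from a statement about a larger class of protocols.

\begin{theorem}\label{th_sep}
 Let $\cX$ be convex and $0\le R_c<R(\cX)$. Let $(\cM_l)$ be separable mergings with $D_l\le2^{lR_c}$, input resource states $\phi_l$, and errors $\beta_l$ on $\cX$.
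 \begin{enumerate}
  \item If the $\phi_l$ are maximally entangled, of any rank, then $\liminf_l l\beta_l\ge1/4$.
  \item If the $\phi_l$ are arbitrary pure states with $\sr(\phi_l)\le2^{q_l}$, where $l\le q_l\le2^{o(l)}$, then $\beta_l\ge c\,l/q_l^2$ for some $c>0$ and all large $l$.
 \end{enumerate}
\end{theorem}

The additional ingredient is a bound of Cram\'er--Rao type on the speed of the residual vector along a segment.

\begin{lemma}\label{lem_speed}
 Let a separable merging have error at most $\eps$ on the states $\rho_\tau:=(1-\tau)\rho_0+\tau\rho_1$, $0\le\tau\le1$. Then for $0<\tau<1$
 \begin{align*}
  \Big\|\frac{d}{d\tau}e_{\rho_\tau}\Big\|^2\le\frac{l\eps}{\tau(1-\tau)}.
 \end{align*}
\end{lemma}

\begin{proof}
 Let $s_1,\dots,s_l$ be independent bits with mean $\tau$, and put $y:=e(\rho_{s_1}\otimes\dots\otimes\rho_{s_l})$. Since $e$ is affine, $e_{\rho_\tau}=\bbE y$. From $\|y\|\le1$ and (\ref{residual}) we get
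 \begin{align*}
  \bbE\|y-\bbE y\|^2\le1-\|e_{\rho_\tau}\|^2\le\eps.
 \end{align*}
 Differentiating the product distribution gives
 \begin{align*}
  \frac{d}{d\tau}e_{\rho_\tau}=\bbE\Big[(y-\bbE y)\,\frac{\sum_i(s_i-\tau)}{\tau(1-\tau)}\Big].
 \end{align*}
 The scalar factor has second moment $l/(\tau(1-\tau))$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_sep}]
 Choose $\rho,\sigma\in\cX$ satisfying (\ref{conflict}). The segment between them lies in $\cX$. By Lemma~\ref{lem_speed} and $\int_0^1(\tau(1-\tau))^{-1/2}d\tau=\pi$, its residual vectors form a curve from $e_\rho$ to $e_\sigma$ of length at most $\pi\sqrt{l\beta_l}$.

 1) It suffices to consider those $l$ with $\beta_l\le1/2$. Splitting $e_\sigma$ into its $r$-head and $r$-tail, we obtain from (\ref{kyfan}) and (\ref{pair_max})
 \begin{align*}
  |\langle e_\rho,e_\sigma\rangle|\le N_r(e_\rho)+T_r(e_\sigma)=o(1).
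 \end{align*}
 All vectors on the curve have norm at least $\sqrt{1-\beta_l}$. Its radial projection to the unit sphere thus has length at most $\pi\sqrt{l\beta_l/(1-\beta_l)}$. The endpoints of the projection have spherical distance $\pi/2-o(1)$. Hence $l\beta_l/(1-\beta_l)\ge1/4-o(1)$, which proves the claim.

 2) As in size bounds for embezzling states \cite{vdh03}, we use that a small resource cannot spread its weight over many scales. Put $n:=\lfloor2q_l/(l\Delta)\rfloor+1$, so that $n\le(1+2/\Delta)q_l/l$, and let $x_j:=2^{q_l-jl\Delta/2}$. Then $N_{x_0}(\phi_l)=1$ and $N_{x_n}(\phi_l)=0$. For some $j<n$ we therefore have
 \begin{align*}
  N_{x_j}(\phi_l)^2-N_{x_{j+1}}(\phi_l)^2\ge1/n.
 \end{align*}
 For large $l$, (\ref{residual}) and (\ref{pair}) with $x=x_j$ give
 \begin{align*}
  N_r(e_\sigma)^2-N_r(e_\rho)^2\ge1/n-\beta_l-6\theta_l.
 \end{align*}
 The left side is at most $2\|e_\sigma-e_\rho\|\le2\pi\sqrt{l\beta_l}$. Since $n\le2^{o(l)}$, we conclude that $(2\pi+1)\sqrt{l\beta_l}\ge1/(2n)$ for large $l$.
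\end{proof}

\begin{proof}[Proof of Theorem \ref{th_conv}]
 Only (\ref{upper}) remains to be shown. We estimate $u(\rho):=S(\rho_A)$ with Hayashi's universal state \cite{hayashi09}. This is the uniform mixture $\omega_l$ of the normalized projections onto the Schur--Weyl blocks of $\hr_A^{\otimes l}$. It is invertible, it commutes with every $\rho_A^{\otimes l}$, and $\rho_A^{\otimes l}\le(l+1)^{d^2}\omega_l$. Put $Z_l:=-\frac1l\log\omega_l$.

 Measure $\rho_A^{\otimes l}$ in a common eigenbasis of $\rho_A^{\otimes l}$ and $\omega_l$, and denote the eigenvalues at the outcome by $p$ and $q$. Then $lZ_l=Y+W$ with $Y:=-\log p$ and $W:=\log(p/q)$. The variable $Y$ has mean $lS(\rho_A)$ and variance at most $lV(\cX)$. Furthermore $W\le d^2\log(l+1)$, and $\bbP_\rho(W\le-t)\le2^{-t}$ because $\tr\omega_l=1$. Together with typicality, this shows that $(Z_l)$ is an estimator of $u$. It also shows $\bbE_\rho W^2=O(\log^2l)$, so that uniformly on $\cX$
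 \begin{align*}
  l\Var_\rho(Z_l)\le V(\cX)+o(1).
 \end{align*}
 Take cosine windows of width $w<R_c-I(\cX)$. For small $\eta$, each nonempty $\cX_j$ has $R(\cX_j)\le I(\cX)+w+2\eta<R_c$. Lemma~\ref{lem_soft} bounds the left side of (\ref{upper}) by $\pi^2V(\cX)/w^2$, and we let $w$ tend to $R_c-I(\cX)$.
\end{proof}

The bound (\ref{lower}) also bears on arbitrarily varying sources. For a finite set $\cX$, the robustification lemma in the form used in \cite{bj14a} multiplies the error of a protocol for $\conv(\cX)$ by $(l+1)^{|\cX|}$. For merging, the resulting estimate is thus void at every classical rate below $R(\conv(\cX))$.

\section{Sharpness of the Error Bounds}
We first show that the constants in Theorem~\ref{th_conv} cannot be improved, even for convex hulls of two pure states. Let $n\ge2$, and let $\hr_A=\hr_B$ have the basis $|0\rangle,\dots,|n\rangle$. Let $\Phi_n$ be the state with vector $n^{-1/2}\sum_{i=1}^n|ii\rangle$. The heralded source $\cY_n$ consists of the states
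\begin{align*}
 \rho_\tau:=(1-\tau)|00\rangle\langle00|+\tau\Phi_n\qquad(0\le\tau\le1).
\end{align*}
With $L:=\log n$ we have
\begin{align}
 S(\rho_{\tau,A})=h(\tau)+\tau L,\qquad S(A|B,\rho_\tau)=-\tau L. \label{herald}
\end{align}
Hence $Q(\cY_n)=0$, $I(\cY_n)=1$ and $R(\cY_n)=\log(n+1)$. The entropy variance of $\rho_{\tau,A}$ is $\tau(1-\tau)(L+\log\frac{1-\tau}\tau)^2$, so $V(\cY_n)=(1+o(1))L^2/4$ as $n\to\infty$.

\begin{example}\label{ex_herald}
 Fix $R_q>0$.
 \begin{enumerate}
  \item For every $c>1/4$ there are $n$ and $R_c\in(1,\log(n+1))$ with $\limsup_ll\,\eps_l(\cY_n,R_q,R_c)<c$.
  \item For fixed $n\ge2$, the lower and the upper limit of $l\,\eps_l(\cY_n,R_q,1+\delta)$ as $l\to\infty$ both have the form
  \begin{align*}
   (1+o(1))\,\frac{\pi^2L^2}{4\delta^2}\qquad(\delta\downarrow0).
  \end{align*}
 \end{enumerate}
\end{example}

The first assertion shows that $1/4$ is optimal in (\ref{lower}). The second, for large $n$, shows that $\pi^2$ is optimal in (\ref{upper}).

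\begin{proof}
 Let $\hat\tau$ be the observable which counts the fraction of the sender's systems orthogonal to $|0\rangle$. It is an estimator of $\tau$ with variance $\tau(1-\tau)/l$. By (\ref{herald}), a nonempty subset $\cY\subset\cY_n$ on which $\tau$ varies by at most $a$ satisfies
 \begin{align}
  R(\cY)\le1+aL. \label{herald_R}
 \end{align}

 1) Fix $b\in(0,1/2)$ and $n$ with $bL>2$, and put $R_c:=2+(1-b)L$. Let $g(\tau):=2\arcsin\sqrt\tau$ on $[b,1-b]$, and continue $g$ to $[0,1]$ by its tangents. Then $g'$ is positive and Lipschitz, and $g'(\tau)^2\tau(1-\tau)\le1$. So $Z_l:=g(\hat\tau)$ is an estimator of $u:=g(\tau)$. Taylor's formula and $\bbE(\hat\tau-\tau)^4=O(l^{-2})$ give $l\Var(Z_l)\le1+o(1)$, uniformly in $\tau$.

 Let $(f_0,f_1)$ run through a quarter circle at constant speed between $g(b)$ and $g(1-b)$, and be constant elsewhere. For small $\eta$, the parameter $\tau$ varies by less than $1-b+1/L$ on each of $\cX_0,\cX_1$. By (\ref{herald_R}), Lemma~\ref{lem_soft} applies and bounds the upper limit by
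 \begin{align*}
  \Lambda^2=\Big(\frac{\pi/2}{g(1-b)-g(b)}\Big)^2 .
 \end{align*}
 This tends to $1/4$ as $b\downarrow0$.

 2) Use $\hat\tau$ with cosine windows of width $w<\delta/L$, and let $w$ tend to $\delta/L$. By (\ref{herald_R}) and Lemma~\ref{lem_soft}, the upper limit is at most $\pi^2L^2/(4\delta^2)$.

 For the lower limit, fix a small $\delta$ and set
 \begin{align*}
  v:=\delta^{2/3},\qquad\zeta:=\delta^2,\qquad\lambda:=(\delta+4v^2+5\zeta)/L,
 \end{align*}
 so that $\lambda<v<1/2$. On $W:=[\frac12-v,\frac12+v]$ we have $h(\tau)\ge4\tau(1-\tau)\ge1-4v^2$. Consider a one-way merging with $D\le2^{l(1+\delta)}$, $\sr(\phi)=K$ and error $\eps$ on $\cY_n$. Let $s_{m,i}(\tau)$ be the Schmidt coefficients of $e_{\rho_\tau}$. Ordered singular values are $1$-Lipschitz from the Hilbert--Schmidt norm to the Euclidean norm \cite{mirsky60}. By Lemma~\ref{lem_speed}, the $s_{m,i}$ are therefore Lipschitz on $W$, and almost everywhere
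 \begin{align}
  \sum_{m,i}s_{m,i}'(\tau)^2\le\frac{l\eps}{1/4-v^2}. \label{energy}
 \end{align}

 Put $t_i:=\frac1l\log(i/K)$ and
 \begin{align*}
  J_i:=\{\tau\in\bbR:\ t_i-\zeta\le\tau L\le t_i+\delta+4v^2+2\zeta\}.
 \end{align*}
 Apply (\ref{head}) with $x=K2^{-l\zeta}$ and (\ref{tail}) with $x=K$. For $\tau\in W$, every index $i$ between the two resulting values of $r$ has $\tau\in J_i$. Hence
 \begin{align}
  \sum_{m,i:\ \tau\notin J_i}s_{m,i}(\tau)^2\le\theta\qquad(\tau\in W), \label{outside}
 \end{align}
 where $\theta$ is exponentially small and independent of $\tau$ and of the protocol.

 Enlarge $J_i$ by $\zeta/L$ on both sides to an interval $J_i^+$ of length $\lambda$. Let $\chi_i$ be the continuous function which is $1$ on $J_i$, zero outside $J_i^+$, and affine in between. If $J_i^+\subset W$, Wirtinger's inequality for $\chi_is_{m,i}$ yields
 \begin{align*}
  \frac\pi\lambda\|s_{m,i}\|_{L^2(J_i)}\le\|s_{m,i}'\|_{L^2(W)}+\frac L\zeta\|s_{m,i}\|_{L^2(W\setminus J_i)}.
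 \end{align*}
 Take the Euclidean norm over all $(m,i)$ with $J_i^+\subset W$. If $\tau\in W$ has distance at least $\lambda$ from the ends of $W$, these pairs include all those with $\tau\in J_i$. Thus (\ref{residual}), (\ref{energy}) and (\ref{outside}) give, for $\eps\le1/2$ and large $l$,
 \begin{align*}
  \frac\pi\lambda\sqrt{(v-\lambda)(1-\eps-\theta)}\le\sqrt{\frac{v\,l\eps}{1/4-v^2}}+\frac L\zeta\sqrt{v\theta}.
 \end{align*}
 The lower limit is therefore at least $(\frac14-v^2)(1-\frac\lambda v)\pi^2/\lambda^2$. As $\delta\downarrow0$ we have $v\to0$, $\lambda/v\to0$ and $\lambda L/\delta\to1$, which proves the claim.
\end{proof}

Finally, convexity in (\ref{lower}) cannot be weakened to connectedness, and the exponent in Theorem~\ref{th_exp} cannot be made independent of the dimension. The construction is modelled on Whitney's function which is not constant on an arc of critical points \cite{whitney35}.

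\begin{example}
 For each integer $k\ge2$ there is a compact connected set $\cX$ of pure states, in a dimension depending on $k$, with $I(\cX)=0<\Rexp(\cX)$ and
 \begin{align*}
  \eps_l(\cX,R_q,R_c)=O(l^{-k})
 \end{align*}
 for all $R_q>Q(\cX)$ and $R_c>0$.
\end{example}

\begin{proof}
 By Assouad's theorem \cite{assouad83}, the interval $[0,1]$ with the metric $|s-t|^{1/k}$ has a bi-Lipschitz embedding into some $\bbR^N$. After scaling and translation we obtain probability vectors $p(t)$ on $N+1$ points, with $p(0)$ uniform, such that
 \begin{align*}
  c_1|s-t|^{1/k}\le\|p(s)-p(t)\|\le c_2|s-t|^{1/k}
 \end{align*}
 for constants $c_1,c_2>0$. Let $\cX$ consist of the states $\sum_i\sqrt{p_i(t)}\,|ii\rangle$. They are pure, so $I(\cX)=0$. Their marginal entropy is not constant, so $\Rexp(\cX)=R(\cX)>0$.

 Let $\hat p$ be the type of the sender's basis string, and let $Z_l$ report a parameter $s$ which minimizes $\|p(s)-\hat p\|$. If the true parameter is $t$, then
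 \begin{align*}
  |Z_l-t|\le\big(2\|\hat p-p(t)\|/c_1\big)^k .
 \end{align*}
 By Hoeffding's inequality, $(Z_l)$ is an estimator of $t$ with variance $O(l^{-k})$, uniformly in $t$. The marginal entropy is uniformly continuous in $t$, so sufficiently narrow cosine windows and small $\eta$ give $R(\cX_j)<R_c$. Lemma~\ref{lem_soft} completes the proof.
\end{proof}

\end{document}
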